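\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\yd}{y^{\delta}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Range}{Rg}
\DeclareMathOperator{\diag}{diag}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{alem}{Lemma}[section]
\newtheorem{aprop}[alem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Uniform error bounds and choice of the Krylov dimension\\
for the iterated Arnoldi-Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated Arnoldi-Tikhonov method performs $i$ steps of iterated Tikhonov
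regularization in a Krylov subspace. Bianchi, Donatelli, Furch\`i, and Reichel obtained the
rate $O(\delta^{2i/(2i+1)})$, with a constant that depends on the matrix, when the error
$h_\ell$ in the Arnoldi approximation of the operator is of the order of the noise level
$\delta$. For self-adjoint operators, which may be indefinite and noncompact, we show that
no condition on $h_\ell$ is needed. As soon as the minimal residual in the Krylov subspace
is at most a fixed multiple of $\delta$, a modified discrepancy principle satisfies an
oracle inequality whose constant is independent of the operator, the Krylov dimension, and
$i$. This gives the optimal rate $\delta^{2\nu/(2\nu+1)}$ under H\"older source conditions
of every order $0<\nu\le i$. The same conclusions follow for the iterated
Golub-Kahan-Tikhonov method and an arbitrary bounded operator. For the Arnoldi process and
an arbitrary operator, a safeguarded rule attains the optimal rate, up to the distance of
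the solution from the Krylov subspace, when
$h_\ell=O(\delta^{\max\{1,\nu-1/2\}/(2\nu+1)})$. For $\nu\ge3/2$, this exponent is the
smallest possible in bounds that are uniform in the operator.
\end{abstract}

\section{Introduction}
Let $\X$ be a real Hilbert space, of finite or infinite dimension, and let
$T\colon\X\to\X$ be linear and bounded. Given $y\in\Range(T)$, we seek the solution $\xd$
of smallest norm of
\begin{equation}\label{eq}
  Tx=y
\end{equation}
from data $\yd\in\X$ and a number $\delta>0$ such that
\begin{equation*}
  \|y-\yd\|\le\delta .
\end{equation*}
The cases we have in mind are operators with nonclosed range and the ill-conditioned
matrices that arise from their discretization. In both cases, \eqref{eq} has to be
regularized.

Arnoldi-Tikhonov methods~\cite{CMRS,LR} regularize in the Krylov subspace $\K_\ell$
generated by $\ell$ steps of the Arnoldi process applied to $T$ and $\yd$. This amounts to
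replacing $T$ by an operator of rank at most $\ell$; let $h_\ell$ bound the norm of the
difference. Ramlau and Reichel~\cite{RR} estimated the resulting error with the
perturbation theory of Neubauer~\cite{Neu}. Bianchi, Donatelli, Furch\`i, and
Reichel~\cite{BDFR} carried this approach over to the iterated Arnoldi-Tikhonov (iAT)
method, which performs $i$ Tikhonov steps in $\K_\ell$. For a matrix $T$, they obtain
\begin{equation}\label{old}
  \text{error}=O\bigl(\delta^{\frac{2i}{2i+1}}\bigr)\qquad\text{if}\quad h_\ell\sim\delta;
\end{equation}
see~\cite[Proposition 2 and Corollary 3]{BDFR}. The same authors proved the analogue
of~\eqref{old} for the iterated Golub-Kahan-Tikhonov (iGKT) method
in~\cite[Corollary 6]{GK}.

The estimate~\eqref{old} has three limitations. First, $h_\ell$ is at least the
$(\ell+1)$st singular value of $T$. The condition $h_\ell\sim\delta$ therefore forces
$\ell$ to be large when the singular values decay slowly, and it cannot hold as
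$\delta\to0$ for a noncompact operator. Second, the parameter choice requires $h_\ell$ and
an estimate of $\|\xd\|$. Third, the constant in~\eqref{old} depends on the matrix; see
Remark~\ref{rmk:old}. A parameter choice that involves only $\delta$ was proposed by
Donatelli and Furch\`i~\cite{DF} and in~\cite[Section 6]{GK}, but it is justified under an
additional hypothesis. In~\cite[Proposition 7]{GK}, this hypothesis is that $\xd$ solves
the projected equation exactly. The randomized variants of Verma, Bajpai, and
Giri~\cite{VBG} are shown to converge to solutions of the projected problems.

For projection onto general subspaces, Plato and Vainikko~\cite{PV} showed that the
projection contributes $O(h_\ell^{\min\{2\nu,1\}})$ to the error under a source condition
of order $\nu$. On the other hand, conjugate gradient type methods without inner
regularization need no approximation of the operator at all, provided that they are stopped
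at the right time; see Nemirovskii~\cite{Nem} and Hanke~\cite{Han}.

The aim of the present paper is to determine how large $\K_\ell$ has to be for the iAT
method. For self-adjoint $T$, we remove all three limitations. It suffices that the minimal
residual in $\K_\ell$, which the Arnoldi process provides, be at most a fixed multiple of
$\delta$. For \emph{every} such $\ell$, the parameter choice of~\cite{DF,GK} with a safety
factor $\tau>1$ satisfies an oracle inequality (Theorem~\ref{main}). In particular, if
$\xd=(T^*T)^\nu w$ with $\|w\|\le\rho$ and $0<\nu\le i$, then
\begin{equation}\label{new}
  \text{error}\le C\,(1+\nu)\,\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}},
\end{equation}
where $C$ depends only on $\tau$ and on the multiple just mentioned. The same result
follows for the iGKT method with an arbitrary operator.

For the iAT method with $T\ne T^*$, we show that~\eqref{new} can fail, even if
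$\xd\in\K_\ell$. Here we refine the estimate of~\cite{PV}. With a safeguarded parameter,
the optimal rate is attained up to the distance from $\xd$ to $\K_\ell$ when
$h_\ell=O(\delta^{\max\{1,\nu-1/2\}/(2\nu+1)})$. Thus $h_\ell=O(\sqrt\delta)$ suffices for
this for all $1/2\le\nu\le i$. For $\nu\ge3/2$, the exponent cannot be lowered in a bound
that is uniform in $T$.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:iAT} recalls the method and
the parameter choice. The convergence results are in Section~\ref{sec:conv}, and the example
that shows their sharpness is in Section~\ref{sec:ex}. Section~\ref{sec:end} contains
closing remarks. The technical lemmas are proved in Appendix~\ref{sec:app}.

\section{Preliminary notation and estimates}\label{sec:pre}
General background can be found in~\cite{EHN}. We write $|T|\coloneqq(T^*T)^{1/2}$ and, for
$\nu\ge0$ and $\rho>0$,
\begin{equation*}
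  \X_{\nu,\rho}\coloneqq\{(T^*T)^\nu w \mid w\in\ker(T)^\perp,\ \|w\|\le\rho\}.
\end{equation*}
The number $i\ge1$ of Tikhonov steps is suppressed in most of the notation. Whenever the
regularization parameter $\alpha$ and the letter $s$ appear together, with or without a
common subscript, they are related by
\begin{equation*}
  \alpha=is^2 .
\end{equation*}

\subsection{Iterated Tikhonov regularization}
For $\lambda\ge0$, define
\begin{equation*}
  \varphi_\alpha(\lambda)\coloneqq\Bigl(1+\frac\lambda\alpha\Bigr)^{-i},\qquad
  \psi_\alpha(\lambda)\coloneqq\Bigl(1+\frac\lambda\alpha\Bigr)^{-i-\frac12},\qquad
  g_\alpha(\lambda)\coloneqq\sum_{k=1}^i\frac{\alpha^{k-1}}{(\lambda+\alpha)^k}
  =\frac{1-\varphi_\alpha(\lambda)}{\lambda}.
\end{equation*}
The iterated Tikhonov solution without projection is
$x_\alpha\coloneqq g_\alpha(T^*T)T^*\yd$. Bernoulli's inequality gives
$1-\varphi_\alpha(\lambda)\le\min\{1,\lambda/s^2\}$ and
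$(1+\lambda/c)^{n/a}\ge n\lambda/(ac)$ for $0<a\le n$ and $c>0$. Hence
\begin{equation}\label{elem}
  \sqrt\lambda\,g_\alpha(\lambda)\le\frac1s,\qquad
  \lambda^a\Bigl(1+\frac\lambda c\Bigr)^{-n}\le\Bigl(\frac{ac}{n}\Bigr)^a
  \quad(0<a\le n).
\end{equation}

\subsection{The oracle bound}
We measure the error against the quantity
\begin{equation*}
  \E_i(\delta)\coloneqq\inf_{s>0}\Bigl\{\beta(s)+\frac\delta s\Bigr\},\qquad\text{where}
  \quad\beta(s)\coloneqq\Bigl\|\Bigl(I+\frac{|T|}{is}\Bigr)^{-2i}\xd\Bigr\|.
\end{equation*}
The function $\beta$ is continuous and nondecreasing. By the Cauchy-Schwarz inequality,
$(1+t/i)^{2}\le(1+1/i)(1+t^2/i)$, so that $\|\varphi_\alpha(T^*T)\xd\|\le e\beta(s)$.
Together with~\eqref{elem}, this shows that
\begin{equation}\label{full}
  \|\xd-x_\alpha\|\le e\,\beta(s)+\delta/s .
\end{equation}

We record three properties of $\E_i$. First, $\E_i(\delta)\le\E_1(\delta)\to0$ as
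$\delta\to0$, by dominated convergence and since $\xd\perp\ker(T)$. Second, the choice
$s=\sqrt a/i$ gives
\begin{equation}\label{Eapriori}
  \E_i(\delta)\le\inf_{a>0}\Bigl\{a^i\|(T^*T+aI)^{-i}\xd\|+\frac{i\delta}{\sqrt a}\Bigr\}.
\end{equation}
Up to a factor $2$, the right-hand side is the error bound of~\cite[Lemma A.2]{BDFR} for
the exact operator and the best parameter. Third, if $\xd\in\X_{\nu,\rho}$ and
$0<\nu\le i$, then $\beta(s)\le\rho(\nu s)^{2\nu}$ by~\eqref{elem}. The choice
$\nu s=(\delta/\rho)^{1/(2\nu+1)}$ then yields
\begin{equation}\label{Erate}
  \E_i(\delta)\le(1+\nu)\,\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}.
\end{equation}
No method has a worst-case error of smaller order on $\X_{\nu,\rho}$ uniformly in $T$;
see~\cite[Section 3.2]{EHN}.

\section{The iterated Arnoldi-Tikhonov method}\label{sec:iAT}

\subsection{The Arnoldi approximation}
Let $P$ be the orthogonal projector onto
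\begin{equation*}
  \K_\ell=\K_\ell(T,\yd)\coloneqq\spn\{\yd,T\yd,\dots,T^{\ell-1}\yd\},
\end{equation*}
put $B\coloneqq TP$, and let $Q$ be the orthogonal projector onto $\Range(B)$. In terms of
the Arnoldi decomposition $TV_\ell=V_{\ell+1}H_{\ell+1,\ell}$, we have
$B=V_{\ell+1}H_{\ell+1,\ell}V_\ell^*$, which is the Arnoldi approximation of~\cite{BDFR}.
Our proofs use only $P$, so breakdown need not be excluded. The iAT solution is
\begin{equation}\label{iAT}
  x_\alpha^\ell\coloneqq g_\alpha(B^*B)B^*\yd=B^*g_\alpha(BB^*)\yd .
\end{equation}
Three numbers describe the quality of $\K_\ell$:
\begin{equation*}
  h_\ell\ge\|T-B\|,\qquad
  \varepsilon_\ell\coloneqq\|(I-P)\xd\|,\qquad
  \eta_\ell\coloneqq\|(I-Q)\yd\|=\min_{x\in\K_\ell}\|Tx-\yd\| .
\end{equation*}
The last one is the GMRES residual norm and can be computed from $H_{\ell+1,\ell}$ and
$\|\yd\|$. Since $(T-B)\xd=(T-B)(I-P)\xd$, we have
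\begin{equation}\label{etah}
  \eta_\ell\le\|\yd-B\xd\|\le\delta+h_\ell\varepsilon_\ell\le\delta+h_\ell\|\xd\| .
\end{equation}

\subsection{The parameter choice}
The function $d(\alpha)\coloneqq\|\psi_\alpha(BB^*)Q\yd\|$ is continuous and nondecreasing,
with limit $0$ as $\alpha\to0$ and limit $\|Q\yd\|$ as $\alpha\to\infty$. For a fixed
$\tau>1$, we set
\begin{equation}\label{rule}
  \alpha_*\coloneqq\sup\{\alpha>0\mid d(\alpha)\le\tau\delta\}\in(0,\infty],
  \qquad x_\infty^\ell\coloneqq0 .
\end{equation}
Thus $\alpha_*$ solves $d(\alpha)=\tau\delta$ unless $\|Q\yd\|\le\tau\delta$. This is the
modified discrepancy principle of Raus~\cite{Raus} and Gfrerer~\cite{Gfr}, applied to the
projected problem as in~\cite{DF} and~\cite[Section 6]{GK}. The rule of~\cite{BDFR} is
$d(\alpha)=\delta+h_\ell\|\xd\|$. Algorithm~\ref{algo} summarizes the computations in the
self-adjoint case.

\begin{algorithm}[ht]
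\caption{The iAT method for self-adjoint $T$}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $\yd$, $\delta$, $i$, and constants $\tau>1$, $\kappa>1$
\State Run the Arnoldi process at least until $\eta_\ell\le\kappa\delta$
\State Compute $\alpha_*$ in~\eqref{rule} from the singular value decomposition of
$H=H_{\ell+1,\ell}$
\State Return $x_{\alpha_*}^\ell=V_\ell\,g_{\alpha_*}(H^*H)H^*V_{\ell+1}^*\yd$
\end{algorithmic}
\end{algorithm}

\section{Convergence results}\label{sec:conv}
None of the constants below depends on $\dim\X$. When $T$ is a discretization of another
operator, the discretization error can therefore be added to our bounds as
in~\cite[Corollary 3]{BDFR}.

\subsection{Self-adjoint operators}
We begin with a bound for arbitrary $\ell$ and $\alpha$. It shows that the projection acts
like noise of size $\eta_\ell$, whatever the size of $h_\ell$.

\begin{prop}\label{apriori}
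Let $T=T^*$. Then, for all $\ell,i\ge1$ and $\alpha=is^2>0$,
\begin{equation*}
  \|\xd-x_\alpha^\ell\|\le1103\,\beta(80s)+23\,\frac{\max\{\delta,\eta_\ell\}}{s}.
\end{equation*}
\end{prop}

\begin{proof}
Lemma~\ref{lem:poly} with $L=1/(10s)$ and Lemma~\ref{lem:comp} give
$\|x_\alpha-x_\alpha^\ell\|\le22\max\{\delta,\eta_\ell\}/s+1100\beta(80s)$. Now
use~\eqref{full}.
\end{proof}

Our main result is a quasi-optimality estimate of the kind studied by Raus and
H\"amarik~\cite{RH} for methods without projection.

\begin{teo}\label{main}
For all $\tau>1$ and $\kappa\ge1$, there is a constant $C(\tau,\kappa)$ with the following
property. Let $T=T^*$, let $i\ge1$, and let $\ell$ be any index with
$\eta_\ell\le\kappa\delta$. Then the parameter~\eqref{rule} satisfies
\begin{equation*}
  \|\xd-x_{\alpha_*}^\ell\|\le C(\tau,\kappa)\,\E_i(\delta).
\end{equation*}
\end{teo}

\begin{proof}
If $\xd=0$, then $\|\yd\|\le\delta$, so $\alpha_*=\infty$ and the error vanishes.
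Otherwise, $s\beta(s)$ increases continuously from $0$ to $\infty$, and there is $s_0>0$
with $s_0\beta(s_0)=\delta$. Considering $s\le s_0$ and $s\ge s_0$ separately, we see that
$\E_i(\delta)\ge\delta/s_0$. Choose $K=K(\tau,\kappa)\ge10$ so large that
\begin{equation}\label{K}
  \Bigl(1+\frac5K\Bigr)^2+\frac{20\kappa^2}{K}+\Bigl(\frac{384\kappa}{K}\Bigr)^2\le\tau^2,
\end{equation}
and put $s_1=s_0/K^3$. By Proposition~\ref{prop:low}, we have $\alpha_1\le\alpha_*$ and
$\|\xd-x_{\alpha_1}^\ell\|\le48\kappa\delta/s_1$. By Lemma~\ref{lem:rule},
$\|x_{\alpha_1}^\ell-x_{\alpha_*}^\ell\|\le\sqrt2\,\tau\delta/s_1$. The theorem follows
with $C(\tau,\kappa)=(48\kappa+\sqrt2\,\tau)K^3$.
\end{proof}

\begin{coro}\label{rates}
Under the assumptions of Theorem~\ref{main}, for fixed $T$ and $\xd$, we have
$x_{\alpha_*}^\ell\to\xd$ as $\delta\to0$, uniformly in $i$ and in the admissible $\ell$.
If $\xd\in\X_{\nu,\rho}$ with $0<\nu\le i$, then
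\begin{equation*}
  \|\xd-x_{\alpha_*}^\ell\|\le
  C(\tau,\kappa)\,(1+\nu)\,\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}} .
\end{equation*}
\end{coro}

\begin{proof}
Combine Theorem~\ref{main} with $\E_i(\delta)\le\E_1(\delta)\to0$ and with~\eqref{Erate}.
\end{proof}

By~\eqref{etah}, the condition $h_\ell\le c\delta$ implies $\eta_\ell\le\kappa\delta$ with
$\kappa=1+c\|\xd\|$. In contrast to the former condition, the latter can always be met when
$\kappa>1$. The following bounds on the number of steps are of the usual type for minimal
residual methods; cf.~\cite{Han}.

\begin{prop}\label{steps}
Let $T=T^*$, $\|T\|\le1$, $\kappa>1$, and $\xd\in\X_{\nu,\rho}$ with $\nu\ge0$ and
$\rho\ge\delta$. Then $\eta_\ell\le\kappa\delta$ for all
$\ell\ge c\,(\rho/\delta)^{1/(2\nu+1)}$, where $c$ depends only on $\nu$ and $\kappa$. If
$T$ is positive semidefinite, the exponent can be replaced by $1/(4\nu+2)$.
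\end{prop}

\begin{proof}
The formula $q_m(\sin^2\theta)=\sin^2(m\theta)/(m\sin\theta)^2$ defines a polynomial of
degree $m-1$ with $q_m(0)=1$ and $0\le q_m(t)\le\min\{1,1/(m^2t)\}$ on $[0,1]$. Let
$k=\lceil2\nu+1\rceil$ and $r(\lambda)=q_m(\lambda^2)^k$. For $\ell\ge2km$,
\begin{equation*}
  \eta_\ell\le\|r(T)\yd\|\le\delta+\rho\max_{|\lambda|\le1}|\lambda|^{2\nu+1}r(\lambda)
  \le\delta+\rho\,m^{-(2\nu+1)} .
\end{equation*}
In the semidefinite case, $r=q_m^k$ gives $\eta_\ell\le\delta+\rho\,m^{-(4\nu+2)}$. Take
the smallest $m$ for which the bound is at most $\kappa\delta$.
\end{proof}

\subsection{General operators}
If products with $T^*$ are available, then the self-adjoint theory covers all operators.

\begin{coro}\label{gk}
Let $T\colon\X\to\Y$ be any bounded linear operator between real Hilbert spaces, and let
$y,\yd\in\Y$. Take $P$ to be the orthogonal projector onto $\K_\ell(T^*T,T^*\yd)$ and
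$B=TP$, so that~\eqref{iAT} is the iGKT solution of~\cite{GK} and
$\eta_\ell=\|(I-Q)\yd\|$ is the LSQR residual norm. Then Proposition~\ref{apriori},
Theorem~\ref{main}, and Corollary~\ref{rates} hold without the assumption $T=T^*$, with
the same constants.
\end{coro}

\begin{proof}
The operator $S(u,x)\coloneqq(Tx,T^*u)$ on $\Y\oplus\X$ is self-adjoint, and
$|S|=\diag(|T^*|,|T|)$. We apply the results to $S$, with solution $(0,\xd)$, data
$(\yd,0)$, and $2\ell$ steps. The function $\beta$ is unchanged, and
\begin{equation*}
  \K_{2\ell}(S,(\yd,0))=\K_\ell(TT^*,\yd)\oplus\K_\ell(T^*T,T^*\yd).
\end{equation*}
If $P'$ is the orthogonal projector onto the first summand, then the Arnoldi approximation
of $S$ is $\tilde B(u,x)=(Bx,T^*P'u)$, and $\tilde B\tilde B^*=\diag(BB^*,T^*P'T)$. Hence
the minimal residual and the function $d$ for $S$ are those of the iGKT method, and the iAT
solution for $S$ is $(0,x_\alpha^\ell)$.
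\end{proof}

\begin{rmk}
If $JT$ is self-adjoint for an orthogonal operator $J$, then Theorem~\ref{main} applies to
the equation $JTx=Jy$, and $\E_i$ is unchanged because $|JT|=|T|$. For a Toeplitz matrix,
$J$ can be the matrix that reverses the order of the rows, as in Pestana and
Wathen~\cite{PW}.
\end{rmk}

We return to the Arnoldi process for $T\colon\X\to\X$ itself. Section~\ref{sec:ex} shows
that $h_\ell$ must now enter the bound.

\begin{teo}\label{general}
Let $\|T\|\le1$, $0<h_\ell\le1$, $\tau>1$, and $\xd\in\X_{\nu,\rho}$ with $0<\nu\le i$. Put
$\hat\alpha\coloneqq\max\{\alpha_*,ih_\ell^2\}$. Then
\begin{equation*}
  \|\xd-x_{\hat\alpha}^\ell\|\le C\Bigl(\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}
  +\varepsilon_\ell+\rho\,h_\ell^{\min\{2\nu,3\}}+h_\ell\sqrt{\rho\delta}\Bigr),
\end{equation*}
where $C$ depends only on $\nu$ and $\tau$.
\end{teo}

\begin{proof}
Write $h=h_\ell$, and let $C$ denote constants that depend only on $\nu$ and $\tau$. Let
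$\omega$, $\Theta(s)=\rho(s^{2\nu}+\omega s)$, and $C_\nu$ be as in Lemma~\ref{lem:gen}.
That lemma gives
\begin{equation}\label{sgeh}
  \|\xd-x_\alpha^\ell\|\le2\varepsilon_\ell+C_\nu\Theta(s)+\delta/s\qquad\text{for }s\ge h.
\end{equation}
Define $s_1$ by $C_\nu s_1\Theta(s_1)=(\tau-1)\delta/2$, so that
$\Theta(s_1)\le C\delta/s_1$, and let $\hat s=(\hat\alpha/i)^{1/2}\ge h$. We claim that
\begin{equation}\label{claim}
  \|\xd-x_{\hat\alpha}^\ell\|\le C\bigl(\varepsilon_\ell+\Theta(h)+\delta/s_1\bigr).
\end{equation}

Suppose first that $\hat s\ge s_1$, and put $s_2=\max\{s_1,h\}$. Either
$\hat\alpha=\alpha_2$ or $\hat\alpha=\alpha_*>\alpha_2$. By Lemma~\ref{lem:rule}, in both
cases $\|x_{\hat\alpha}^\ell-x_{\alpha_2}^\ell\|\le\sqrt2\,\tau\delta/s_1$. Since
$\Theta(s_2)\le\Theta(s_1)+\Theta(h)$, the claim follows from~\eqref{sgeh} with $s=s_2$.

Suppose next that $\hat s<s_1$. Then $\alpha_*<\alpha_1$, so Lemma~\ref{lem:gen} gives
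\begin{equation*}
  \tau\delta<d(\alpha_1)\le\delta+h\varepsilon_\ell+(\tau-1)\delta/2 .
\end{equation*}
Hence $\delta/\hat s\le\delta/h\le2\varepsilon_\ell/(\tau-1)$. Since
$\Theta(\hat s)\le\Theta(s_1)$, the claim follows from~\eqref{sgeh} with $s=\hat s$.

It remains to estimate the right-hand side of~\eqref{claim}. We have
$\Theta(h)\le2\rho h^{\min\{2\nu,3\}}$. Let $\sigma=(\delta/\rho)^{1/(2\nu+1)}$. One of the
numbers $\rho s_1^{2\nu+1}$ and $\rho\omega s_1^2$ is at least $\delta/C$, and therefore
$\delta/s_1\le C(\rho\sigma^{2\nu}+\sqrt{\rho\omega\delta})$. The square root vanishes for
$\nu\le1/2$ and equals $h\sqrt{\rho\delta}$ for $\nu\ge3/2$. For $1/2<\nu<3/2$, it equals
$\rho h^{\nu-1/2}\sigma^{\nu+1/2}\le\rho(h^{2\nu}+\sigma^{2\nu})$.
\end{proof}

\begin{coro}\label{cor:gen}
Under the assumptions of Theorem~\ref{general}, let $\delta\le\rho$ and
$\sigma\coloneqq(\delta/\rho)^{1/(2\nu+1)}$. Then, with $C$ depending only on $\nu$ and
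$\tau$,
\begin{align}
  \|\xd-x_{\hat\alpha}^\ell\|&\le C\bigl(\rho\sigma^{2\nu}+\varepsilon_\ell\bigr)
  &&\text{if }h_\ell\le\sigma^{\max\{1,\nu-1/2\}},\label{quasi}\\
  \|\xd-x_{\hat\alpha}^\ell\|&\le C\rho\bigl(\sigma^{2\nu}+h_\ell^{\min\{2\nu,1\}}\bigr)
  &&\text{for all }h_\ell\le1 .\label{pv}
\end{align}
\end{coro}

\begin{proof}
Under the condition in~\eqref{quasi}, the last two terms in Theorem~\ref{general} are at
most $\rho\sigma^{2\nu}$. For~\eqref{pv}, note that
$h_\ell\sqrt{\rho\delta}\le\rho h_\ell$ and
$\varepsilon_\ell\le\rho\|\,|T|^{2\nu}(I-P)\|\le\rho h_\ell^{\min\{2\nu,1\}}$. The last
step uses $\|T\|\le1$ if $2\nu\ge1$, and the interpolation inequality
$\|\,|T|^{2\nu}z\|\le\|Tz\|^{2\nu}\|z\|^{1-2\nu}$ otherwise.
\end{proof}

The exponents in~\eqref{pv} are those of Plato and Vainikko~\cite{PV}.
Theorem~\ref{general} adds that, for $\nu>1/2$, the term of order $h_\ell$ can be replaced
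by smaller terms and the distance $\varepsilon_\ell$, which no approximate solution in
$\K_\ell$ can avoid.

\begin{rmk}\label{rmk:old}
The rate~\eqref{old} is stated in~\cite{BDFR} for $\xd\in\X_{1,\rho}$. For $i\ge2$, its
constant must depend on $T$, since $\rho^{1/3}\delta^{2/3}$ is the optimal uniform order on
this set. If $T$ is a matrix with smallest positive singular value $\sigma_{\min}$, then
$\X_{1,\rho}\subset\X_{i,\rho'}$ with $\rho'=\rho\,\sigma_{\min}^{2-2i}$. Thus the case
$\nu=i$ of our results gives the rate~\eqref{old} for the parameter choices used here. For
general $T$, the condition $h_\ell\sim\delta$ is relaxed to
$h_\ell=O(\delta^{2i/(2i+1)})$ by~\eqref{pv}. For self-adjoint $T$, and for the iGKT
method, it is relaxed to $\eta_\ell\le\kappa\delta$.
\end{rmk}

\section{A nonsymmetric example}\label{sec:ex}
In the following example, the Krylov subspace contains the exact solution and the residual
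has reached the noise level. Nevertheless, no choice of $\alpha$ and $i$ avoids an error of
order $h_\ell\sqrt\delta$. The last step of the construction prescribes the Arnoldi basis,
in the spirit of Greenbaum, Pt\'ak, and Strako\v s~\cite{GPS}.

\begin{prop}\label{lower}
Let $0<h\le1/2$, $0<\delta\le h^2/25$, and $\xd=(-1,1,0,0)$. There are a matrix
$T\in\R^{4\times4}$ with $\|T\|=1$ and data with $\|\yd-T\xd\|\le\delta$ such that
$\xd\in\X_{\nu,\rho}$ with $\rho=(1+4^\nu)^{1/2}$ for every $\nu>0$ and, for $\ell=3$,
\begin{equation*}
  \|T-B\|\le h,\qquad\varepsilon_\ell=0,\qquad\eta_\ell\le\delta,\qquad
  \|\xd-x_\alpha^\ell\|\ge\frac{h\sqrt\delta}{7}\quad
  \text{for all }\alpha\in(0,\infty],\ i\ge1 .
\end{equation*}
\end{prop}

\begin{proof}
Put $t=h/2$ and $a=\sqrt{\delta/3}/t$. Both numbers are at most $1/4$. Let
$\theta=(a^2+t^2)^{1/2}$, $\gamma=\theta t^2$, and $T_0=\diag(1,2^{-1/2},\theta,0)$. Define
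\begin{equation*}
  v=\Bigl(\frac{\gamma}{1-a^2},\,\frac{\gamma}{1/2-a^2},\,1,\,c\Bigr),\qquad
  n=(T_0^2-a^2I)v=(\gamma,\,\gamma,\,t^2,\,-a^2c),
\end{equation*}
where $c>0$ is determined by $\langle n,v\rangle=0$, that is, by
$a^2c^2=t^2+\gamma(v_1+v_2)$. Since $0<v_1+v_2\le4\gamma$ and $\gamma^2\le t^2/128$, we
have $t^2\le a^2c^2\le2t^2$. It follows that
\begin{equation*}
  \frac\theta a\le\|v\|\le\frac{2\theta}a,\qquad\|n\|\ge t\theta,\qquad
  \|T_0n\|^2=\frac52\gamma^2 .
\end{equation*}
Let $P$ be the orthogonal projector onto $\mathcal V=n^\perp$, and let $B_0=T_0P$. Then
$\xd,v\in\mathcal V$ and $\|T_0-B_0\|=\|T_0n\|/\|n\|\le2t=h$. Moreover,
$B_0^*B_0v=P(n+a^2v)=a^2v$. Thus $\hat v=v/\|v\|$ and $u=B_0\hat v/a$ are unit singular
vectors of $B_0$ for the singular value $a$. From
$\langle\xd,v\rangle=\gamma/((1-2a^2)(1-a^2))\in[\gamma,2\gamma]$, we obtain
\begin{equation*}
  \xi\coloneqq\langle\xd,\hat v\rangle\in[at^2/2,\;2at^2].
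\end{equation*}
Let $e_4=(0,0,0,1)$ and $b=T_0\xd-a\xi u+a^2t^2e_4$. Then
$\|b-T_0\xd\|\le3a^2t^2=\delta$. Since $\langle T_0\xd,u\rangle=a\xi$ and $e_4\perp u$, we
have $b\perp u$. Hence $g_\alpha(B_0^*B_0)B_0^*b$ is orthogonal to $\hat v$, and its
distance from $\xd$ is at least $\xi\ge h\sqrt\delta/(4\sqrt3)\ge h\sqrt\delta/7$. The same
holds for the zero vector.

Finally, we turn $\mathcal V$ into a Krylov subspace. Let $p_1,\dots,p_4$ be an orthonormal
basis of $\R^4$ with $p_1,p_2,p_3\in\mathcal V$. The vectors $b,T_0p_1,T_0p_2,T_0p_3$ are
linearly independent, because $e_4\notin\mathcal V$ and $b\notin\Range(T_0)$. Let $U$ be
the orthogonal matrix that maps their Gram-Schmidt orthonormalization to $p_1,\dots,p_4$,
and put $T=UT_0$ and $\yd=Ub$. Then $\yd=\|b\|p_1$ and, for $k\le3$, the vector $Tp_k$ lies
in $\spn\{p_1,\dots,p_{k+1}\}$ and has a nonzero component along $p_{k+1}$. Therefore
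$\K_3=\mathcal V$, $B=UB_0$, and $x_\alpha^3=g_\alpha(B_0^*B_0)B_0^*b$. We have
$\eta_3\le\delta$ by~\eqref{etah}, and $\xd=(T^*T)^\nu(-1,2^\nu,0,0)$.
\end{proof}

With $h=1/2$, the proposition shows that Theorem~\ref{main}, and the rate in
Corollary~\ref{rates} for every $\nu>1/2$, are false without self-adjointness. Furthermore,
\begin{equation*}
  \frac{h\sqrt\delta}{\delta^{2\nu/(2\nu+1)}}=\frac{h}{\delta^{(\nu-1/2)/(2\nu+1)}} .
\end{equation*}
Hence, for $\nu\ge3/2$, the estimate~\eqref{quasi} fails for every parameter choice if the
exponent $\nu-1/2$ in its condition is replaced by a smaller one. Since $T$ depends on
$\delta$ in the example, these statements concern bounds that are uniform in $T$.

\section{Conclusion and extensions}\label{sec:end}
For the iAT method with a self-adjoint operator, and for the iGKT method with any operator,
the Krylov subspace only has to fit the data to the noise level. From that step on, the
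error is bounded by a fixed multiple of the best a priori bound~\eqref{Eapriori} for the
problem without projection. For the iAT method with a general operator, some accuracy of the
Arnoldi approximation is necessary, and for $\nu\ge3/2$ we have found the exact exponent
that is needed for~\eqref{quasi}. We have not tried to make the constants small, and our
$C(\tau,\kappa)$ is unbounded as $\tau\to1$. The case $\tau=1$, the sharp exponent for
$\nu<3/2$, and the effect of round-off errors are left open.

\appendix
\numberwithin{equation}{section}
\section{Appendix}\label{sec:app}
The analysis of the self-adjoint case has three steps. We first construct a residual
polynomial that has a small residual and varies slowly near the origin. We then divide the
Tikhonov filter by this polynomial in order to compare $x_\alpha^\ell$ with $x_\alpha$.
Finally, we use the same polynomial to bound $\alpha_*$ from below.

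\subsection{Residual polynomials}
For a polynomial $r(\lambda)=\prod_k(1-c_k\lambda)$ with real $c_k$, put
\begin{equation*}
  \Lambda(r)\coloneqq\max\Bigl\{\Bigl|\sum_kc_k\Bigr|,\
  \Bigl(\sum_kc_k^2\Bigr)^{1/2}\Bigr\}.
\end{equation*}
Since $\sum c_k=-r'(0)$ and $\sum c_k^2=r'(0)^2-r''(0)$, this number depends continuously
on the coefficients of $r$. Let $\Pi_\ell(L)$ be the set of all such polynomials with
$\deg r\le\ell$ and $\Lambda(r)\le L$. It is compact, as a continuous image of a compact
subset of $\R^\ell$. We also write
\begin{equation*}
  \Omega_L(\lambda)\coloneqq(1+L|\lambda|)\,e^{-L|\lambda|}.
\end{equation*}

For semidefinite operators, Nemirovskii~\cite{Nem} bounded the minimal residual by testing
the residual polynomial against itself with its smallest zero removed. The next lemma
supplies a test polynomial when zeros of both signs occur. It is a majorant of the
Chebyshev-Markov-Stieltjes type.

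\begin{alem}\label{lem:major}
Let $r$ be a nonconstant polynomial with only real zeros and $r(0)=1$. There is a
polynomial $q$ with $\deg q\le\deg r$ and $q(0)=1$ such that $rq\le0$ outside a bounded
interval and $rq\le\Omega_{\Lambda(r)}$ on $\R$.
\end{alem}

\begin{proof}
Write $r=\prod_k(1-c_k\lambda)$ with $c_k\ne0$, and put
\begin{equation*}
  a_\pm=\max\{0,\max_k(\pm c_k)\},\qquad m=2\sum_kc_k-a_++a_- .
\end{equation*}
The reflection $\lambda\mapsto-\lambda$ changes the sign of $m$, so we may assume that
$m\ge0$. Then $a_+>0$, since otherwise $m\le-a_-<0$. Let $m_2=\min\{m/2,a_-\}$,
$m_1=m-m_2\ge m_2$, and
\begin{equation*}
  q(\lambda)=r(\lambda)\,\frac{(1+m_1\lambda)(1+m_2\lambda)}{(1-a_+\lambda)(1+a_-\lambda)} .
\end{equation*}
This is a polynomial with $q(0)=1$. If $a_-=0$, then $m_2=0$ and $m_1\ge a_+>0$. Hence in
all cases $\deg q\le\deg r$, and the interval $J=(-1/\max\{a_-,m_1\},\,1/a_+)$ is bounded.
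If $m\le2a_-$, then $m_1=m_2\le a_-$; otherwise $m_1>m_2=a_-$. In these two cases,
respectively,
\begin{equation*}
  rq=\frac{r^2\,(1+m_1\lambda)^2}{(1-a_+\lambda)(1+a_-\lambda)}\qquad\text{and}\qquad
  rq=r^2\,\frac{1+m_1\lambda}{1-a_+\lambda},
\end{equation*}
so that $rq\le0$ outside $J$.

Now write $rq=\prod_n(1-b_n\lambda)$. All factors are positive on $J$, and $\sum_nb_n=0$ by
the definition of $m$. The list $b=(b_n)$ contains the whole list $(c_k)$ and, in addition,
$-m_1$ and $-m_2$. Thus
\begin{equation*}
  \|b\|_2^2\ge\sum_kc_k^2+m_1^2+m_2^2\ge a_+^2+a_-^2+m_1^2+m_2^2,
\end{equation*}
and $2|\sum_kc_k|=|m_1+m_2+a_+-a_-|\le2\|b\|_2$. This shows that $\|b\|_2\ge\Lambda(r)$.

Let $\Phi(t)=t-\log(1+t)$ for $t\ge0$. For $t<1$ we have $\log(1-t)+t\le-\Phi(|t|)$: this
is an equality for $t\le0$, and for $t>0$ the two sides are separated by $-t^2/2$. The
function $t\mapsto\Phi(\sqrt t)$ vanishes at $0$ and has the decreasing derivative
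$1/(2+2\sqrt t)$, so it is increasing and subadditive. Therefore, for $\lambda\in J$,
\begin{equation*}
  \log(rq)(\lambda)=\sum_n\bigl(\log(1-b_n\lambda)+b_n\lambda\bigr)
  \le-\sum_n\Phi(|b_n\lambda|)\le-\Phi(\|b\|_2|\lambda|)
  \le\log\Omega_{\Lambda(r)}(\lambda).\qedhere
\end{equation*}
\end{proof}

In the next proof we interpolate continuously between consecutive minimal residual
polynomials. This device was used by Hucker and Rei\ss~\cite{HR} for the conjugate gradient
method.

\begin{alem}\label{lem:poly}
Let $T=T^*$, $\ell\ge1$, and $L>0$. There is $r\in\Pi_\ell(L)$ with
\begin{equation*}
  \|r(T)\yd\|\le\max\Bigl\{\eta_\ell,\ \delta+\frac5L\,\beta\Bigl(\frac8L\Bigr)\Bigr\}.
\end{equation*}
\end{alem}

\begin{proof}
For a finite positive measure $\mu$ with compact support in $\R$, let $\eta(\mu)^2$ be the
infimum of $\int q^2d\mu$ over all polynomials with $\deg q\le\ell$ and $q(0)=1$. We first
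show that
\begin{equation}\label{measure}
  \min_{r\in\Pi_\ell(L)}\int r^2d\mu\le\max\Bigl\{\eta(\mu)^2,\ \int\Omega_L\,d\mu\Bigr\}.
\end{equation}
We may assume that $\mu$ has infinite support. Indeed, adding $\epsilon$ times the Lebesgue
measure on $[-1,1]$ does not decrease the left-hand side, and the resulting right-hand side
tends to the original one as $\epsilon\to0$.

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $\mu$. For $1\le j\le\ell$ and
$0<a\le1$, set
\begin{equation*}
  k(\lambda)=\sum_{n<j}\pi_n(0)\pi_n(\lambda)+a\,\pi_j(0)\pi_j(\lambda),\qquad
  r=r_{j,a}=k/k(0).
\end{equation*}
Here $k(0)\ge\pi_0^2>0$. Together with the constant $1$, these polynomials form a
continuous path from $1$ to $r_{\ell,1}$. For a polynomial $F$ of degree at most $2j$, let
$[F]$ be its coefficient of $\lambda^{2j}$, and define
\begin{equation*}
  \mathcal L(F)=\int F\,d\mu+\frac{1-a}{a\,[\pi_j^2]}\,[F].
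\end{equation*}
If $q=\sum_{n\le j}q_n\pi_n$, then $\int kq\,d\mu=q(0)-(1-a)\pi_j(0)q_j$ and
$[kq]=a\pi_j(0)q_j[\pi_j^2]$. Hence
\begin{equation}\label{repro}
  \mathcal L(rq)=q(0)/k(0)\qquad\text{whenever }\deg q\le j .
\end{equation}
In particular, $\int r_{\ell,1}^2d\mu=\eta(\mu)^2$.

All zeros of $r$ are real. Otherwise, $r=pu$ with a quadratic polynomial $p$ that is
positive on $\R$, and~\eqref{repro} with $q=\lambda^2u$ gives
$\mathcal L(p\lambda^2u^2)=0$. This is impossible, because a nonzero nonnegative polynomial
$F$ of degree at most $2j$ satisfies $\int F\,d\mu>0$ and $[F]\ge0$.

If $\Lambda(r_{\ell,1})\le L$, then $r_{\ell,1}$ proves~\eqref{measure}. If not, then by
continuity $\Lambda(r)=L$ for some $r=r_{j,a}$. Take $q$ from Lemma~\ref{lem:major}. Since
$rq\le0$ near infinity, we have $[rq]\le0$, and~\eqref{repro} yields
\begin{equation*}
  \int r^2d\mu\le\mathcal L(r^2)=\mathcal L(rq)\le\int rq\,d\mu\le\int\Omega_L\,d\mu .
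\end{equation*}
This proves~\eqref{measure}.

Now let $\mu$ be the spectral measure of $T$ for the vector $\yd$. Then
$\eta(\mu)=\eta_\ell$ and, since $\Omega_L\le1$,
\begin{equation*}
  \Bigl(\int\Omega_L\,d\mu\Bigr)^{1/2}=\|\Omega_L(T)^{1/2}\yd\|
  \le\delta+\|\Omega_L(T)^{1/2}T\xd\| .
\end{equation*}
The function $(1+t)^{3/2}e^{-t/4}$ attains its maximum on $[0,\infty)$ at $t=5$, and this
maximum is less than $5$. Therefore
\begin{equation*}
  |\lambda|\,\Omega_L(\lambda)^{1/2}\le\frac5L\,e^{-L|\lambda|/4}
  \le\frac5L\Bigl(1+\frac{L|\lambda|}{8i}\Bigr)^{-2i},
\end{equation*}
which gives $\|\Omega_L(T)^{1/2}T\xd\|\le(5/L)\beta(8/L)$.
\end{proof}

\subsection{Error estimates}
The iAT solution is not a function of the square Lanczos matrix $V_\ell^*TV_\ell$. We
represent it instead by the self-adjoint operator $D$ on $\X\oplus\X$ and the vector
$\hat y$ given by
\begin{equation*}
  D(u,v)\coloneqq(Bv,B^*u),\qquad\hat y\coloneqq(\yd,\yd).
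\end{equation*}
Let $f_\alpha(\lambda)\coloneqq\lambda g_\alpha(\lambda^2)$. Since $D^2=\diag(BB^*,B^*B)$,
the second component of $f_\alpha(D)\hat y$ is $x_\alpha^\ell$. If $T=T^*$, then
$x_\alpha=f_\alpha(T)\yd$, and $D(u,u)=(Tu,PTu)$ for $u\in\K_\ell$. By induction on the
degree, in this case
\begin{equation}\label{exact}
  p(D)\hat y=\bigl(p(T)\yd,\,Pp(T)\yd\bigr)\qquad\text{for all polynomials with }
  \deg p\le\ell .
\end{equation}
In particular, $\|p(D)\hat y\|\le\sqrt2\,\|p(T)\yd\|$, and both components equal $p(T)\yd$
if $\deg p<\ell$.

Contour integrals that reduce the error of a Krylov approximation to the residual of a
linear system are a known tool for matrix functions; see Chen et al.~\cite{CGMM}. Here the
control of $\Lambda(r)$ allows us to bound the integral independently of $T$, $\ell$, and
$i$.

\begin{alem}\label{lem:div}
Let $\alpha=is^2$ and $r\in\Pi_\ell(1/(10s))$. Then $f_\alpha=p+ru$, where $p$ is a real
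polynomial of degree less than $\ell$ and $u$ is a real rational function with
$|u|\le9/s$ on $\R$.
\end{alem}

\begin{proof}
The rational function $f_\alpha$ vanishes at infinity, and its only poles are
$\pm\sqrt{-\alpha}$. Let $u$ be the sum of the principal parts of $f_\alpha/r$ at these two
points. Then $u$ is real on $\R$, and $p=f_\alpha-ru$ has no poles and is
$O(|\lambda|^{\ell-1})$ at infinity. Thus $p$ is a polynomial of degree less than $\ell$.

Let $\Gamma$ be the positively oriented boundary of the union of the two annular sectors
\begin{equation*}
  \{w\in\mathbb C\mid s/2\le|w|\le2\sqrt\alpha,\ \ \pi/6\le|\arg w|\le5\pi/6\}.
\end{equation*}
This set contains $\pm\sqrt{-\alpha}$ in its interior and does not meet $\R$. We have
$f_\alpha(w)=(1-\varphi_\alpha(w^2))/w$, and $1/(wr(w))$ is holomorphic on the set.
Moreover, $|\lambda-w|\ge|w|/2$ for $\lambda\in\R$ and $w\in\Gamma$. By Cauchy's formula,
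\begin{equation}\label{cauchy}
  |u(\lambda)|=\frac1{2\pi}\Bigl|\int_\Gamma
  \frac{\varphi_\alpha(w^2)\,dw}{w\,r(w)(\lambda-w)}\Bigr|
  \le\frac1\pi\,\max_{w\in\Gamma}\Bigl|\frac{\varphi_\alpha(w^2)}{r(w)}\Bigr|
  \int_\Gamma\frac{|dw|}{|w|^2}.
\end{equation}

Let $w\in\Gamma$, $t=|w|/s$, and $z=cw$ with $c\in\R$. If $|z|\le1/2$, then
$\log|1-z|+\operatorname{Re}z\ge-|z|^2$. If $|z|>1/2$, then $|1-z|\ge\sin(\pi/6)$ gives
$\log|1-z|+\operatorname{Re}z\ge-\log2-|z|\ge-5|z|^2$. Summing over the factors of $r$, we
get
\begin{equation*}
  |r(w)|^{-1}\le\exp\bigl(\Lambda(r)|w|+5\Lambda(r)^2|w|^2\bigr)\le\exp(t/10+t^2/20).
\end{equation*}
Put $\zeta=w^2/\alpha$, so that $\varphi_\alpha(w^2)=(1+\zeta)^{-i}$ and
$|\zeta|=t^2/i\le4$. On the straight parts of $\Gamma$, we have
$|1+\zeta|^2=1+|\zeta|+|\zeta|^2\ge e^{|\zeta|/2}$, by Taylor's formula and $e^2<8$. On the
outer arcs, $|1+\zeta|\ge3\ge e^{|\zeta|/4}$. On both parts, therefore,
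$|\varphi_\alpha(w^2)|\le e^{-t^2/4}$ and
$|\varphi_\alpha(w^2)/r(w)|\le\exp(t/10-t^2/5)\le e^{1/80}$. On the inner arcs, $t=1/2$ and
$|\varphi_\alpha(w^2)|\le(1-1/(4i))^{-i}\le4/3$, so the quotient is at most
$(4/3)e^{1/16}$. Hence the maximum in~\eqref{cauchy} is at most $3/2$. Finally,
\begin{equation*}
  \int_\Gamma\frac{|dw|}{|w|^2}\le
  2\Bigl(\frac{2\pi}3\Bigl(\frac2s+\frac1{2s}\Bigr)+\frac4s\Bigr)\le\frac{18.5}{s},
\end{equation*}
and~\eqref{cauchy} gives $|u(\lambda)|\le9/s$.
\end{proof}

\begin{alem}\label{lem:comp}
Let $T=T^*$, $\alpha=is^2$, and $r\in\Pi_\ell(1/(10s))$. Then
\begin{equation*}
  \|x_\alpha-x_\alpha^\ell\|\le22\,\|r(T)\yd\|/s .
\end{equation*}
\end{alem}

\begin{proof}
With $p$ and $u$ from Lemma~\ref{lem:div}, we have $x_\alpha-p(T)\yd=u(T)r(T)\yd$.
By~\eqref{exact}, $x_\alpha^\ell-p(T)\yd$ is the second component of $u(D)r(D)\hat y$. Thus
$\|x_\alpha-x_\alpha^\ell\|\le9(1+\sqrt2)\|r(T)\yd\|/s$.
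\end{proof}

\subsection{The parameter choice method}
For $0<\alpha_1\le\alpha_2\le\infty$, with the convention
$\varphi_\infty=\psi_\infty=1$, formula~\eqref{iAT} gives
\begin{equation}\label{diff}
  \|x_{\alpha_1}^\ell-x_{\alpha_2}^\ell\|=\|G(BB^*)Q\yd\|,\qquad
  G(\lambda)=\frac{\varphi_{\alpha_2}(\lambda)-\varphi_{\alpha_1}(\lambda)}{\sqrt\lambda},
  \quad G(0)=0 .
\end{equation}
The following standard property of the modified discrepancy principle does not require
$T=T^*$.

\begin{alem}\label{lem:rule}
If $\alpha_1=is_1^2\le\alpha_*$, then
$\|x_{\alpha_1}^\ell-x_{\alpha_*}^\ell\|\le\sqrt2\,\tau\delta/s_1$.
\end{alem}

\begin{proof}
We have
$0\le\varphi_{\alpha_*}-\varphi_{\alpha_1}\le\varphi_{\alpha_*}(1-\varphi_{\alpha_1})$ and
$\varphi_{\alpha_*}^2\le\psi_{\alpha_*}^2(1+\lambda/\alpha_1)$. By~\eqref{elem}, the
function $G$ in~\eqref{diff} with $\alpha_2=\alpha_*$ satisfies
\begin{equation*}
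  G^2\le\psi_{\alpha_*}^2(1-\varphi_{\alpha_1})^2\Bigl(\frac1\lambda+\frac1{\alpha_1}\Bigr)
  \le\frac{2}{s_1^2}\,\psi_{\alpha_*}^2 .
\end{equation*}
Since $d(\alpha_*)\le\tau\delta$, the lemma follows.
\end{proof}

The difficulty lies in the lower bound for $\alpha_*$. The usual argument needs
$\|Q(\yd-B\xd)\|$ to be smaller than $\tau\delta$, which we do not assume.

\begin{aprop}\label{prop:low}
Let $T=T^*$, $\kappa\ge1$, $\eta_\ell\le\kappa\delta$, and $s_0\beta(s_0)=\delta$. Let
$K\ge10$ satisfy~\eqref{K}, and put $s_1=s_0/K^3$. Then
\begin{equation*}
  \|\xd-x_{\alpha_1}^\ell\|\le48\kappa\delta/s_1\qquad\text{and}\qquad
  \alpha_1\le\alpha_* .
\end{equation*}
\end{aprop}

\begin{proof}
Apply Lemma~\ref{lem:poly} with $L=K/s_0$. Since $8/L\le s_0$, we obtain
$r\in\Pi_\ell(L)$ with
\begin{equation}\label{R}
  R\coloneqq\|r(T)\yd\|\le\max\{\eta_\ell,\,(1+5/K)\delta\}\le2\kappa\delta .
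\end{equation}
For $s\le s_0/(10K)$, we have $L\le1/(10s)$ and $\beta(s)\le\delta/s$. By~\eqref{full} and
Lemma~\ref{lem:comp},
\begin{equation}\label{small}
  \|\xd-x_\alpha^\ell\|\le(e+1+44\kappa)\frac\delta s\le48\kappa\frac\delta s
  \qquad\text{for }s\le\frac{s_0}{10K}.
\end{equation}
This contains the first assertion. For the second, we show that
$d(\alpha_1)\le\tau\delta$. Let $t=Ks_1=1/(KL)$, and let $F$ be the spectral projector of
$BB^*$ for $[0,t^2]$. Then
\begin{equation}\label{split}
  d(\alpha_1)^2\le\|FQ\yd\|^2+\|(I-F)\psi_{\alpha_1}(BB^*)Q\yd\|^2 .
\end{equation}

Consider the first term. For $|\lambda|\le t$, we have $|c_k\lambda|\le1/K$ for every
factor $1-c_k\lambda$ of $r$. Hence $r(\lambda)>0$ and $|\log r(\lambda)|\le1/K+1/K^2$, so
that $|1/r(\lambda)-1|\le5/(4K)$. Let $\chi$ be the indicator function of $[-t,t]$. Then
$\chi=\chi r+\chi_1r$ with a function $\chi_1$ that is bounded by $5/(4K)$. The operator
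$\chi(D)$ is block diagonal with first block $F$. Taking first components in
$\chi(D)\hat y=\chi(D)r(D)\hat y+\chi_1(D)r(D)\hat y$ and using~\eqref{exact}, we find
\begin{equation*}
  \|F\yd\|\le R+\frac5{4K}\sqrt2\,R\le\Bigl(1+\frac2K\Bigr)R .
\end{equation*}
Since $I-Q$ is the orthogonal projector onto $\ker(BB^*)$, it follows from~\eqref{R} that
\begin{equation}\label{lowpart}
  \|FQ\yd\|^2=\|F\yd\|^2-\eta_\ell^2\le R^2-\eta_\ell^2+\frac5KR^2
  \le\Bigl(\Bigl(1+\frac5K\Bigr)^2+\frac{20\kappa^2}K\Bigr)\delta^2 .
\end{equation}

For the second term, put $\alpha_2=K\alpha_1$. Let $\lambda>t^2$ and
$z=\sqrt\lambda/s_1>K$. By Bernoulli's inequality,
\begin{equation*}
  \frac{\varphi_{\alpha_2}(\lambda)}{\varphi_{\alpha_1}(\lambda)}-1
  =\Bigl(1+\frac{(1-1/K)\,z^2/i}{1+z^2/(Ki)}\Bigr)^i-1\ge\frac{z^2/2}{1+z^2/(Ki)} .
\end{equation*}
With $G$ as in~\eqref{diff}, this gives
\begin{equation*}
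  \frac{\psi_{\alpha_1}(\lambda)}{s_1G(\lambda)}
  \le\frac{2\,(1+z^2/(Ki))}{z\sqrt{1+z^2/i}}\le\frac2z+\frac2{K\sqrt i}\le\frac4K .
\end{equation*}
Both $s_1$ and $s_2=\sqrt K\,s_1$ are at most $s_0/(10K)$. By~\eqref{diff}
and~\eqref{small},
\begin{equation}\label{highpart}
  \|(I-F)\psi_{\alpha_1}(BB^*)Q\yd\|
  \le\frac{4s_1}K\,\|x_{\alpha_1}^\ell-x_{\alpha_2}^\ell\|\le\frac{384\kappa}K\,\delta .
\end{equation}
Inserting~\eqref{lowpart} and~\eqref{highpart} into~\eqref{split} and using~\eqref{K}, we
obtain $d(\alpha_1)\le\tau\delta$.
\end{proof}

\subsection{Estimates for general operators}
We use two known inequalities for self-adjoint operators $0\le M,N\le I$. The first, due to
Hansen~\cite{Hansen}, states that for every orthogonal projector $P$,
\begin{equation}\label{hansen}
  PM^\theta P\le(PMP)^\theta\qquad(0<\theta\le1).
\end{equation}
The second, see~\cite{VV,PV}, states that with a constant $c_\theta$ depending only on
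$\theta$,
\begin{equation}\label{power}
  \|M^\theta-N^\theta\|\le c_\theta\|M-N\|^{\min\{\theta,1\}}\qquad(\theta>0).
\end{equation}
The argument below follows the approach of~\cite{PV}. We keep the term $(I-P)\xd$ separate
and apply~\eqref{power} to $TT^*$ and $BB^*$, whose difference is of second order in
$h_\ell$.

\begin{alem}\label{lem:gen}
Let $\|T\|\le1$, $0<h_\ell\le1$, and $\xd\in\X_{\nu,\rho}$ with $0<\nu\le i$. Put
$\omega=0$ if $\nu\le1/2$ and $\omega=h_\ell^{\min\{2\nu-1,2\}}$ otherwise, and let
$\Theta(s)\coloneqq\rho(s^{2\nu}+\omega s)$. There is $C_\nu>0$, depending only on $\nu$,
such that for all $\alpha=is^2>0$,
\begin{equation*}
  \|\xd-x_\alpha^\ell\|\le\varepsilon_\ell+C_\nu\Theta(s)
  +\frac{\delta+h_\ell\varepsilon_\ell}s,\qquad
  d(\alpha)\le\delta+h_\ell\varepsilon_\ell+C_\nu s\,\Theta(s).
\end{equation*}
\end{alem}

\begin{proof}
Let $\xd=(T^*T)^\nu w$ with $\|w\|\le\rho$. We first show that, for every continuous
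$G\ge0$ on $[0,1]$,
\begin{equation}\label{filter}
  \|G(B^*B)P\xd\|\le\rho\max_{[0,1]}\lambda^\nu G(\lambda)
  +c\,\rho\,\omega\max_{[0,1]}\lambda^{1/2}G(\lambda),
\end{equation}
where $c$ depends only on $\nu$. If $\nu\le1/2$, then~\eqref{hansen} with $M=T^*T$ and
$\theta=2\nu$ gives $\|(T^*T)^\nu Pz\|\le\|(B^*B)^\nu z\|$ for all $z$. Hence
$\|(T^*T)^\nu PG(B^*B)\|\le\max\lambda^\nu G(\lambda)$, and~\eqref{filter} follows by
taking adjoints. If $\nu>1/2$, put $\theta=\nu-1/2$ and let $T=U|T|$ be the polar
decomposition. Then $\xd=T^*(TT^*)^\theta Uw$, and so
\begin{equation*}
  P\xd=B^*(BB^*)^\theta Uw+B^*\bigl((TT^*)^\theta-(BB^*)^\theta\bigr)Uw .
\end{equation*}
Since $\|TT^*-BB^*\|=\|T(I-P)T^*\|\le h_\ell^2$, the estimate~\eqref{filter} follows
from~\eqref{power}.

We apply~\eqref{filter} with $G=\varphi_\alpha$ and with $G=\lambda^{1/2}\psi_\alpha$.
Because $\nu\le i$, the second inequality in~\eqref{elem} bounds all the maxima, and we get
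\begin{equation*}
  \|\varphi_\alpha(B^*B)P\xd\|\le C_\nu\Theta(s),\qquad
  \|\psi_\alpha(BB^*)B\xd\|\le C_\nu s\,\Theta(s).
\end{equation*}
The lemma now follows from~\eqref{elem}, \eqref{etah}, and the identities
\begin{align*}
  \xd-x_\alpha^\ell&=(I-P)\xd+\varphi_\alpha(B^*B)P\xd-g_\alpha(B^*B)B^*(\yd-B\xd),\\
  Q\yd&=B\xd+Q(\yd-B\xd).\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDFR} D.~Bianchi, M.~Donatelli, D.~Furch\`i, L.~Reichel: Convergence analysis and
parameter estimation for the iterated Arnoldi-Tikhonov method. arXiv:2311.11823.

\bibitem{GK} D.~Bianchi, M.~Donatelli, D.~Furch\`i, L.~Reichel: The iterated
Golub-Kahan-Tikhonov method. arXiv:2507.12307.

\bibitem{CMRS} D.~Calvetti, S.~Morigi, L.~Reichel, F.~Sgallari: Tikhonov regularization and
the L-curve for large discrete ill-posed problems. J. Comput. Appl. Math. 123, 423--446
(2000).

\bibitem{CGMM} T.~Chen, A.~Greenbaum, C.~Musco, C.~Musco: Error bounds for Lanczos-based
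matrix function approximation. arXiv:2106.09806.

\bibitem{DF} M.~Donatelli, D.~Furch\`i: Improved parameter selection strategy for the
iterated Arnoldi-Tikhonov method. Preprint (2024).

\bibitem{EHN} H.~W.~Engl, M.~Hanke, A.~Neubauer: Regularization of Inverse Problems.
Kluwer, Dordrecht (1996).

\bibitem{Gfr} H.~Gfrerer: An a posteriori parameter choice for ordinary and iterated
Tikhonov regularization of ill-posed problems leading to optimal convergence rates. Math.
Comp. 49, 507--522 (1987).

\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak, Z.~Strako\v s: Any nonincreasing convergence curve
is possible for GMRES. SIAM J. Matrix Anal. Appl. 17, 465--469 (1996).

\bibitem{Han} M.~Hanke: Conjugate Gradient Type Methods for Ill-Posed Problems. Longman,
Harlow (1995).

\bibitem{Hansen} F.~Hansen: An operator inequality. Math. Ann. 246, 249--250 (1980).

\bibitem{HR} L.~Hucker, M.~Rei\ss: Early stopping for conjugate gradients in statistical
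inverse problems. arXiv:2406.15001.

\bibitem{LR} B.~Lewis, L.~Reichel: Arnoldi-Tikhonov regularization methods. J. Comput.
Appl. Math. 226, 92--102 (2009).

\bibitem{Nem} A.~S.~Nemirovskii: The regularizing properties of the adjoint gradient method
in ill-posed problems. USSR Comput. Math. Math. Phys. 26(2), 7--16 (1986).

\bibitem{Neu} A.~Neubauer: An a posteriori parameter choice for Tikhonov regularization in
the presence of modeling error. Appl. Numer. Math. 4, 507--519 (1988).

\bibitem{PW} J.~Pestana, A.~J.~Wathen: A preconditioned MINRES method for nonsymmetric
Toeplitz matrices. SIAM J. Matrix Anal. Appl. 36, 273--288 (2015).

\bibitem{PV} R.~Plato, G.~Vainikko: On the regularization of projection methods for solving
ill-posed problems. Numer. Math. 57, 63--79 (1990).

\bibitem{RR} R.~Ramlau, L.~Reichel: Error estimates for Arnoldi-Tikhonov regularization for
ill-posed operator equations. Inverse Problems 35, 055002 (2019).

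\bibitem{Raus} T.~Raus: On the discrepancy principle for the solution of ill-posed problems
with non-selfadjoint operators (in Russian). Acta Comment. Univ. Tartuensis 715, 12--20
(1985).

\bibitem{RH} T.~Raus, U.~H\"amarik: On the quasioptimal regularization parameter choices
for solving ill-posed problems. J. Inverse Ill-Posed Probl. 15, 419--439 (2007).

\bibitem{VV} G.~M.~Vainikko, A.~Yu.~Veretennikov: Iteration Procedures in Ill-Posed
Problems (in Russian). Nauka, Moscow (1986).

\bibitem{VBG} R.~Verma, H.~Bajpai, A.~K.~Giri: Randomized Krylov-projected iterated
Tikhonov regularization for large-scale ill-posed problems under a posteriori stopping
rule. arXiv:2607.24138.

\end{thebibliography}

\end{document}
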